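\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}

\title{Merton's Problem with Proportional Transaction Costs\\ under Multivariate Affine Volterra Models with Jumps}
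\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Merton's problem with proportional transaction costs of any fixed size in the multivariate Volterra--Heston market with jumps in variance. The stocks have independent Brownian drivers and risk premia proportional to their variances. The investor either has exponential utility and trades all stocks, or has power or logarithmic utility and trades one of them. We show that the costs can be built into the Riccati--Volterra equation, by replacing the frictionless gain with the long-run gain of the Black--Scholes problem with costs. During its lifetime, which is infinite unless the utility is a positive power, the solution of the new equation gives deterministic no-trade bands and a formula for the value. Both are accurate up to an explicit error, of the order of the cost of one round trip. Under a stability condition this error is bounded in the horizon, and an algebraic system gives the optimal long-run rate exactly. Constant bands then attain this rate for logarithmic utility and, under an explicit condition, for exponential and negative power utility. We also obtain the small-cost expansion of the value and bounds on the indifference bid price of a variance swap.
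\end{abstract}

\tableofcontents

\section{Introduction}

Merton's problem \cite{Merton} stays tractable when volatility is random, provided that it is affine. The Heston market was solved by Kraft \cite{Kraft}. Evidence that volatility is rough \cite{GJR} led to the affine Volterra processes of \cite{ALP}, for which the problem was solved in \cite{HanWong,AD,Gnabeyeu}; see \cite{AGHH} for consumption. Dro and Gnabeyeu \cite{DG} added jumps in the variances, and their paper is our starting point. In their market the optimal amounts or proportions are deterministic, and they are read off a Riccati--Volterra equation.

\medskip\noindent
These strategies trade an infinite volume, so they cannot be followed once there is a bid--ask spread. For constant volatility the remedy is a no-trade band \cite{DN}. The long-run problem was solved in \cite{TKA,DL}. Gerhold, Guasoni, Muhle-Karbe and Schachermayer \cite{GGMS} and Guasoni and Muhle-Karbe \cite{GM} expressed the solution, for small spreads, through a single number called the gap. They also showed that on a finite horizon the long-run policy loses only about the cost of setting up and liquidating the portfolio. For exponential utility, independent stocks can be treated one at a time \cite{Liu,GM}. Recent work covers log-L\'evy prices \cite{JS}.

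\medskip\noindent
With stochastic volatility the variance enters the free boundary problem, and the results known to us are expansions. Bichuch and Sircar \cite{BS} expand in the time scale of the volatility. Expansions in the size of the cost are derived formally in \cite{KM} and, under further assumptions, rigorously in \cite{KL,MS}. For a non-logarithmic investor we know of no formula at a fixed spread, even in the classical Heston model with leverage. In a Volterra model the state is a whole forward variance curve, so the free boundary problem is infinite-dimensional.

\medskip\noindent
We show that the market of \cite{DG} is nevertheless tractable. The reason is as follows. Proportional costs do not depend on the speed of the clock, as noted for constant volatility in \cite[Section 3.2]{GGMS}. On the clock of its own integrated variance, each stock is a geometric Brownian motion. An exponential-affine change of measure only shifts the drift of this motion by a deterministic amount, to a value $m$. The investor therefore earns the Black--Scholes long-run gain $\cG(m)$ per unit of variance. This gain is linear in the variance, so the affine structure is preserved.

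\medskip\noindent
{\bf Main contributions.} We work in the market of \cite{DG} with constant volatility of variance, under Assumptions~\ref{ass:model} and~\ref{ass:exp}. We cover exponential utility with any number of stocks, and power or logarithmic utility with one traded stock and any number of variance factors.
\begin{itemize}
\item[(i)] We introduce a Riccati--Volterra equation with costs and prove that it has a unique maximal solution (Proposition~\ref{prop:ric}). The solution is global for exponential, logarithmic and negative power utility.
\item[(ii)] For all spreads and all horizons within its lifetime, this solution gives the value and a band strategy up to an explicit error of one round trip in order of magnitude (Theorem~\ref{thm:main}). The bands do not depend on the observed variances. Under the stability condition \eqref{eq:stab} the error is bounded in the horizon.
\item[(iii)] Under \eqref{eq:stab} and for the standard input curve, we find the optimal long-run rate exactly, and give conditions under which constant bands attain it (Theorem~\ref{thm:long}). This appears to be new already for the Heston model.
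\item[(iv)] For horizons within the lifetime of the frictionless equation, we prove the expansion of the value at order $\eps^{2/3}$ with remainder $O(\eps)$ (Corollary~\ref{cor:small}).
\end{itemize}
The bands move with time, and the main difficulty is to show that this does not produce an error growing with the horizon. We use two monotonicity properties. The Riccati--Volterra solution is monotone in time, and the Black--Scholes shadow price is monotone in the drift. Together they make the errors telescope.

\medskip\noindent
{\bf Organization of the work.} Section~\ref{sec:model} describes the market. Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} works out two examples. The proofs are in Section~\ref{sec:proofs}. The band strategies are constructed in Appendix~\ref{app:band}.

\medskip\noindent
{\bf Notations.} Inequalities and minima of vectors are componentwise, and $[0,x]$ is the corresponding box. We use the $\ell^1$ norm on $\R^d$. We write $(K*f)(t)=\int_0^tK(t-s)f(s)ds$ and $q^\pm=\max(\pm q,0)$. For $k\ne0$ we set
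\[
h_k(u)=\frac{e^{ku}-1-ku}{k},\qquad \E_k[\xi]=\frac1k\log\E\big[e^{k\xi}\big],
\]
and we put $h_0=0$ and $\E_0=\E$. The functional $\E_k$ is monotone and commutes with adding constants.

\section{Preliminaries: the affine Volterra market with jumps and spreads}\label{sec:model}

\subsection{The variance process}

We work on a filtered probability space satisfying the usual conditions. It carries independent $d$-dimensional Brownian motions $B$ and $B^\perp$, and we set $W^i=\rho_iB^i+\sqrt{1-\rho_i^2}\,B^{\perp,i}$. The variance $V$ is a predictable $\R^d_+$-valued process such that, $dt\otimes\P$-a.e.,
\begin{equation}\label{eq:V}
V_t=g_0(t)+\int_0^tK(t-s)\,dZ_s,\qquad
dZ^i_t=(DV_t)_i\,dt+\sigma_i\sqrt{V^i_t}\,dW^i_t+\int z_i\,\widetilde N(dt,dz).
\end{equation}
Here $N$ is an integer-valued random measure with marks in $\R_+^d$ and compensator $\xi(V_t,dz)dt$, where $\xi(v,dz)=\nu_0(dz)+\sum_iv_i\nu_i(dz)$. Its compensated version is $\widetilde N$. We write $I_t=\int_0^tV_sds$.

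\begin{Assumption}\label{ass:model}
\begin{enumerate}
\item[(i)] $K=\diag(K_1,\dots,K_d)$, where each $K_i\in L^2_{\rm loc}(\R_+)$ is completely monotone and not zero. The curve $g_0$ is deterministic and continuous. Moreover $\sigma_i>0$ and $|\rho_i|<1$.
\item[(ii)] $\int|z|^2\nu_i(dz)<\infty$ for $0\le i\le d$, and $D_{ji}\ge\int z_j\,\nu_i(dz)$ for $1\le i\ne j\le d$.
\item[(iii)] $\E|I_t|<\infty$ for all $t$.
\end{enumerate}
\end{Assumption}

The inequality in (ii) is the usual inward drift condition for affine processes on the orthant \cite{DFS}. As in \cite{DG}, we take a weak solution as given, and our results hold for every such solution. For existence, see \cite{ALP} without jumps and \cite{AJ,BLP} in dimension one with jumps. With a singular kernel, $V$ need not be locally bounded after a jump. We use no path regularity of $V$.

For bounded measurable $f$, the stochastic Fubini theorem \cite[Theorem IV.65]{Protter} gives
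\begin{equation}\label{eq:fub}
\int_0^Tf(T-s)^\top\big(V_s-g_0(s)\big)ds=\int_0^T(K*f)(T-s)^\top dZ_s,\qquad I_t=\int_0^tg_0(s)ds+(K*Z)(t).
\end{equation}
We set $\Lambda=\diag\big(1/\int_0^\infty K_i\big)$. This matrix is zero for constant and for fractional kernels.

\subsection{Formulation of the market model}

The short rate is zero. On a fixed horizon, a deterministic rate can be removed by passing to forward prices. The mid prices satisfy
\[
dS^i_t=S^i_t\Big(\theta_iV^i_t\,dt+\sqrt{V^i_t}\,dB^i_t\Big),\qquad S^i_0>0,\quad\theta_i\ge0 .
\]
The first $n\le d$ stocks are traded. Stock $i$ is bought at $(1+\eps_i)S^i$ and sold at $(1-\eps_i)S^i$, where $\eps_i\in(0,1)$. The stocks are in general dependent, because their variances interact through $D$ and $N$.

A strategy is an adapted c\`adl\`ag process $\varphi=(\varphi^1,\dots,\varphi^n)$ of finite variation with $\varphi_{0-}=0$. It counts shares. For initial capital $x_0$, the wealth at mid prices and the liquidation value are
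\[
X_t=x_0+\sum_{i\le n}\int_0^t\varphi^i_{s-}dS^i_s-\sum_{i\le n}\eps_i\int_{[0,t]}S^i_s\,|d\varphi^i_s|,\qquad
L_t=X_t-\sum_{i\le n}\eps_i|\varphi^i_t|S^i_t .
\]

\section{Merton's utility maximization problem with transaction costs}\label{sec:main}

\noindent$\rhd$ {\em Problem formulation.} We consider two kinds of investor.
\begin{itemize}
\item[(E)] The utility is $-e^{-\gamma x}/\gamma$ with $\gamma>0$, and $n=d$. At time $T$ the investor also receives $\zeta^\top I_T$, the floating leg of a variance swap, where $\zeta\in\R^d_+$ may be zero. A strategy is admissible if $e^{-\gamma L}$ is of class (D) on $[0,T]$, as in \cite{DG}, or if the positions $\varphi^iS^i$ are bounded, as in \cite{GM}. We set $\kappa=0$ and $\iota(x)=\gamma x$.
\item[(P)] The utility is $x^\gamma/\gamma$ with $0\ne\gamma<1$, or $\log x$ for $\gamma=0$. Here $n=1$, $\zeta=0$ and $x_0>0$. A strategy is admissible if $L\ge0$. We set $\kappa=1/(1-\gamma)$ and $\iota(x)=\kappa^{-1}\log x$.
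\end{itemize}
In both cases put $k=\kappa-1\ge-1$. Then $k>0$ exactly for the positive powers $0<\gamma<1$. The utility is a positive multiple of $e^{k\iota}/k$, or equals $\iota$ if $k=0$. Hence Merton's problem is
\begin{equation}\label{eq:value}
\cV(T)=\sup_{\varphi\text{ admissible}}\cC_T(\varphi),\qquad \cC_T(\varphi)=\E_k\big[\iota(L_T+\zeta^\top I_T)\big].
\end{equation}
The number $\cC_T(\varphi)$ is the image under $\iota$ of the certainty equivalent. We measure positions by the \emph{exposures}
\[
y^i_t=\iota'(X_t)\,\varphi^i_tS^i_t .
\]
This is $\gamma$ times the amount invested in case (E), and $1-\gamma$ times the proportion invested in case (P).

Let $\cO$ be the set of $x\in\R^d_+$ for which some $x'>x$ satisfies $\int_{|z|>1}e^{k\,x'^\top z}\nu_i(dz)<\infty$ for $0\le i\le d$. It is open in $\R^d_+$, and it contains $[0,x]$ whenever it contains $x$.

\begin{Assumption}\label{ass:exp}
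$0\in\cO$.
\end{Assumption}

This is automatic if $k\le0$, since then $\cO=\R^d_+$. Both assumptions are in force throughout.

\subsection{The Black--Scholes band as a function of the drift}

Fix $\eps\in(0,1)$. Let $a(p)=p(1-\kappa p)$ and $\I=\{y\in\R:\kappa\eps|y|<1\}$. In case (P), $\I$ is the set of exposures with positive liquidation value. We call $m\in\R$ \emph{regular} if $a(m)\neq0$, and \emph{singular} otherwise.

\begin{Proposition}\label{prop:gap}
For regular $m$ there is exactly one $\lambda=\lambda(m)>0$ such that, with $q(p)=\lambda^2-(p-m)^2$, we have $a(a-q)>0$ on $[m-\lambda,m+\lambda]$ and
\begin{equation}\label{eq:gap}
\int_{m-\lambda}^{m+\lambda}\frac{q(p)}{a(p)\,(a(p)-q(p))}\,dp=\log\frac{1+\eps}{1-\eps}.
\end{equation}
Put $\lambda(m)=0$ for singular $m$. With $p_\pm=m\pm\lambda(m)$, define
\begin{equation}\label{eq:band}
\cG(m)=\frac{m^2-\lambda(m)^2}{2},\qquad l(m)=\frac{p_-}{1+\eps-\kappa\eps p_-},\qquad u(m)=\frac{p_+}{1-\eps+\kappa\eps p_+}.
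\end{equation}
Then $\lambda$ is $1$-Lipschitz in $m$ and nondecreasing in $\eps$, and $\lambda(m)\le|m|$. The functions $l\le u$ are continuous, nondecreasing and $\I$-valued, and they coincide only at singular points. As $\eps\to0$, locally uniformly in $m$,
\begin{equation}\label{eq:gapasym}
\lambda(m)^2=(3\eps/2)^{2/3}|a(m)|^{4/3}+O(\eps).
\end{equation}
\end{Proposition}

\noindent{\bf Remark.} For $m>0$ and small $\eps$, $\lambda$ is the gap of \cite{GGMS,GM} for a Black--Scholes stock with drift $m$ and unit variance, and $\cG$ is the long-run rate found there, in our units. Using the shadow position $p$ as the variable, with an integral condition for the spread, is an idea from the work of \cite{CSZ,HTZ} on consumption. What we need in addition is the dependence on $m\in\R$.

\medskip
We write $\lambda_i,\cG_i,l_i,u_i$ for these functions when $\eps=\eps_i$. We put $\cG_i=0$ for $i>n$.

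\begin{Definition}[Band strategy]\label{def:band}
Let $m_1,\dots,m_n$ be continuous monotone functions of time. The associated band strategy moves each $y^i$ at time $0$ to the nearest point of $[l_i(m_i(0)),u_i(m_i(0))]$. Afterwards it is continuous and keeps $y^i_t$ in $[l_i(m_i(t)),u_i(m_i(t))]$. It buys stock $i$ only at the lower end of this interval and sells only at the upper end.
\end{Definition}

Appendix~\ref{app:band} shows that this strategy exists and is admissible.

\subsection{The Riccati--Volterra equation with costs and the main result}

For $x\in\cO$ and $1\le i\le d$ define
\begin{gather*}
\mu_i(x)=\theta_i+k\rho_i\sigma_ix_i,\qquad R_0(x)=\int h_k(x^\top z)\,\nu_0(dz),\\
R_i(x)=(D^\top x)_i+\frac k2\sigma_i^2x_i^2+\int h_k(x^\top z)\,\nu_i(dz).
\end{gather*}
The \emph{Riccati--Volterra equation with costs} is
\begin{equation}\label{eq:ric}
\psi=K*F(\psi),\qquad F_i(x)=\cG_i\big(\mu_i(x)\big)+\gamma\zeta_i+R_i(x).
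\end{equation}
With $m^2/2$ in place of $\cG_i(m)$ for $i\le n$, it becomes the frictionless equation of \cite{DG}, up to a rescaling of $\psi$. We will use the stability condition
\begin{equation}\label{eq:stab}
F(x)\le\Lambda x\quad\text{for some }x\in\cO.
\end{equation}

\begin{Proposition}\label{prop:ric}
\begin{enumerate}
\item[(i)] Equation \eqref{eq:ric} has a unique maximal continuous solution $\psi:[0,T^*)\to\cO$, with $T^*>0$. It is nondecreasing in time and nonincreasing in each $\eps_j$. If $k\le0$, then $T^*=\infty$.
\item[(ii)] Under \eqref{eq:stab}, $T^*=\infty$ and $\psi(t)$ increases to the least solution $\psi^*\in\cO$ of $F(x)=\Lambda x$.
\item[(iii)] Condition \eqref{eq:stab} holds if $k\le0$ and the variances are mean reverting, in the sense that $D^\top v<\Lambda v$ for some $v>0$.
\end{enumerate}
\end{Proposition}

The following is our main result.

\begin{Theorem}\label{thm:main}
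Consider case (E) or (P), with arbitrary $\eps_i\in(0,1)$, and let $T<T^*$. Define
\begin{gather*}
m_i(t)=\theta_i+k\rho_i\sigma_i\,\psi_i(T-t),\qquad
\omega_T=\sum_{i\le n}\frac{4\eps_i}{1-\eps_i}\big(\theta_i+|m_i(0)|\big),\\
Y_0=\int_0^T\Big(F\big(\psi(T-s)\big)^\top g_0(s)+R_0\big(\psi(T-s)\big)\Big)ds .
\end{gather*}
Let $\widehat\varphi$ be the band strategy associated with $m_1,\dots,m_n$. Then
\begin{equation}\label{eq:main}
\iota(x_0)+Y_0-2\omega_T\;\le\;\cC_T(\widehat\varphi)\;\le\;\cV(T)\;\le\;\iota(x_0)+Y_0+\omega_T .
\end{equation}
Under \eqref{eq:stab} we have $\sup_T\omega_T<\infty$. If $k\le0$, $\zeta=0$ and $D$ is diagonal with nonpositive entries, then for all $T$
\begin{equation}\label{eq:univ}
\omega_T\le\sum_{i\le n}\frac{8\,\eps_i\,\theta_i}{(1-\eps_i)(1-|\rho_i|)} .
\end{equation}
\end{Theorem}

\noindent{\bf Remarks.} 1. Buying and selling an exposure $m$ costs about $2\eps|m|$ in the units of $\iota$. So $\omega_T$ is of the order of one round trip, as is the error in the Black--Scholes bounds of \cite{GGMS,GM}. The bound \eqref{eq:univ} does not involve $T$, $g_0$, $K$, $\sigma$ or the jump measures.

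2. The no-trade region is a deterministic box. It does not depend on $V$, $g_0$ or $\nu_0$, so the investor need not estimate the spot variance.

3. The box is not obtained by placing Black--Scholes bands around the frictionless optimum, because the costs also change $\psi$. By Proposition~\ref{prop:ric}(i), a wider spread on any one stock weakly reduces the hedging term $|m_i-\theta_i|$ of every stock.

\medskip
In case (E), $\cV(T)-\gamma x_0$ does not depend on $x_0$. Applying \eqref{eq:main} with and without the claim gives the following counterpart of the price formula in \cite{DG}.

\begin{Corollary}
In case (E), the indifference bid price $p^b$ of $\zeta^\top I_T$, $\zeta\in\R^d_+$, satisfies
\[
\big|\gamma p^b-\big(Y_0(\zeta)-Y_0(0)\big)\big|\le2\big(\omega_T(\zeta)+\omega_T(0)\big),
\]
where the argument is the value of $\zeta$ used in \eqref{eq:ric}.
\end{Corollary}

\subsection{Optimal strategy for long horizons}

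\begin{Theorem}\label{thm:long}
Consider case (E) or (P). Assume \eqref{eq:stab}, and let $g_0=v_0+K*b$ with constant $v_0,b\in\R^d_+$.
\begin{enumerate}
\item[(i)] The optimal long-run rate is
\[
\lim_{T\to\infty}\frac{\cV(T)}{T}=\varrho:=(b+\Lambda v_0)^\top\psi^*+R_0(\psi^*).
\]
\item[(ii)] Let $\varphi^*$ be the band strategy associated with the constants $m_i^*=\mu_i(\psi^*)$. Suppose that $k=0$, or that $k<0$ and
\begin{equation}\label{eq:cond}
0<m_i^*+\lambda_i(m^*_i)<2\theta_i,\qquad i\le n.
\end{equation}
Then $\cC_T(\varphi^*)/T\to\varrho$, so $\varphi^*$ is optimal in the long run.
\end{enumerate}
\end{Theorem}

\noindent{\bf Remarks.} 1. The rate and the constant bands depend on the kernels only through $\Lambda$. For fractional kernels they are the same for all Hurst indices, and equal to those of the Markovian model.

2. Condition \eqref{eq:cond} says that the mean--variance gain $\theta_ip-p^2/2$ is positive for $p_-\le p\le p_+$. Even without costs, a stationary candidate can fail to be optimal in the long run; see \cite{GR}. The horizon-dependent strategy $\widehat\varphi$ needs no such condition.

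\subsection{Small transaction costs}

Let $F^0,\psi^0,m^0,Y^0_0$ be the frictionless objects, obtained by using $m^2/2$ in place of $\cG_i(m)$ for $i\le n$.

\begin{Corollary}\label{cor:small}
Consider case (E) or (P) with all $\eps_i=\eps$, and suppose that $\psi^0$ exists in $\cO$ on $[0,T]$. Let $v$ solve the linear equation
\[
v(t)=g_0(t)+\int_0^tK(t-s)\Big(\nabla R_0+\sum_{i=1}^dv_i(s)\nabla F^0_i\Big)\big(\psi^0(T-s)\big)\,ds .
\]
Then, as $\eps\to0$,
\[
\cV(T)=\iota(x_0)+Y_0^0-\frac12\Big(\frac{3\eps}2\Big)^{2/3}\sum_{i\le n}\int_0^T\big|a(m^0_i(t))\big|^{4/3}v_i(t)\,dt+O(\eps).
\]
\end{Corollary}

Thus roughness and jumps affect the coefficient but not the exponent $2/3$. A correction of this form is predicted, for It\^o markets, by the formal analysis of \cite{KM}.

\section{Illustrations: the Heston model and the rough Heston model with jumps}\label{sec:ex}

We take $d=1$, $\theta>0$, $D<0$, $\zeta=0$, $k\le0$ and $g_0=v_0+K*b$. Then \eqref{eq:stab} and \eqref{eq:univ} hold.

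\subsection{The classical Heston model}

Let $K=1$ and $\nu_0=\nu_1=0$, so that $dV=(b+DV)dt+\sigma\sqrt V\,dW$. Then $\psi^*$ is the least positive root of the scalar equation
\[
(\theta+k\rho\sigma x)^2-\lambda(\theta+k\rho\sigma x)^2+2Dx+k\sigma^2x^2=0,
\]
and the optimal rate is $b\psi^*$. Under \eqref{eq:cond}, it is optimal in the long run for an exponential investor to keep the amount invested, valued at the mid price, between
\[
\frac{m^*-\lambda(m^*)}{\gamma(1+\eps)}\quad\text{and}\quad\frac{m^*+\lambda(m^*)}{\gamma(1-\eps)},\qquad m^*=\theta-\rho\sigma\psi^*.
\]
No Feller condition is needed.

\subsection{The rough Heston model with jumps}

Let $K(t)=t^{\alpha-1}/\Gamma(\alpha)$ with $\alpha=H+\frac12\in(\frac12,1)$, and allow jumps. The rate $\varrho$ does not depend on $H$, but \eqref{eq:main} is precise enough to detect $H$ at the next order. Suppose that $F$ is differentiable at $\psi^*$ with $F'(\psi^*)<0$, and put $\bar v=(b+R_0'(\psi^*))/|F'(\psi^*)|$. Then
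\begin{equation}\label{eq:rough}
\cV(T)=\varrho\,T+\frac{(v_0-\bar v)\,\psi^*}{\Gamma(\frac32-H)}\,T^{\frac12-H}+o\big(T^{\frac12-H}\big),
\end{equation}
and $\cC_T(\widehat\varphi)$ has the same expansion.

To see this, note that $\psi^*>0$ because $F(0)>0$. Convolving \eqref{eq:ric} with $t^{-\alpha}/\Gamma(1-\alpha)$ gives $\int_0^TF(\psi)\sim\psi^*T^{1-\alpha}/\Gamma(2-\alpha)$. Since $F(\psi(t))=(|F'(\psi^*)|+o(1))(\psi^*-\psi(t))$, we get $\int_0^T(\psi^*-\psi)\sim|F'(\psi^*)|^{-1}\int_0^TF(\psi)$. Inserting both estimates in \eqref{eq:Y0long} below and using \eqref{eq:main} proves \eqref{eq:rough}.

\section{Proofs of the main results}\label{sec:proofs}

\noindent$\rhd$ {\em Preliminaries.} For a function $f$ on $[0,T]$ we write $\bar f_t=f(T-t)$. Let $\psi:[0,T]\to\cO$ be continuous and nondecreasing. Let $P$ be a progressive $\R^d$-valued process with bounded paths. Define
\begin{align*}
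M^P_t={}&\sum_i\int_0^t\sqrt{V^i_s}\big(P^i_s\,dB^i_s+\sigma_i\bar\psi^i_s\,dW^i_s\big)+\int_0^t\!\!\int\bar\psi_s^\top z\,\widetilde N(ds,dz)\\
&-\frac k2\sum_i\int_0^t\big((P^i_s)^2+2\rho_i\sigma_i\bar\psi^i_sP^i_s+\sigma_i^2(\bar\psi^i_s)^2\big)V^i_s\,ds-\int_0^t\!\!\int h_k(\bar\psi_s^\top z)\,\xi(V_s,dz)\,ds .
\end{align*}
The first lemma follows the localization argument of \cite[Lemma 7.3]{ALP} and \cite{AJ}.

\begin{Lemma}[Martingale property]\label{lem:mart}
The process $e^{kM^P}$, or $M^P$ if $k=0$, is a local martingale. It is a martingale if $P$ is uniformly bounded, and in that case $\E_k[M^P_T]=0$.
\end{Lemma}

\begin{proof}
For $k=0$ this follows from $\E|I_T|<\infty$. For $k\ne0$, It\^o's formula shows that $e^{kM^P}$ is the stochastic exponential of
\[
k\sum_i\int\sqrt{V^i}\big(P^idB^i+\sigma_i\bar\psi^idW^i\big)+\int\!\!\int\big(e^{k\bar\psi^\top z}-1\big)\widetilde N(ds,dz).
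\]
Let $P$ be bounded and put $\tau_j=\inf\{t:|I_t|\ge j\}\wedge T$. The criterion of \cite{LM} says that $\mathcal E(U)$ is a uniformly integrable martingale if $\Delta U>-1$ and the compensator of $\frac12\langle U^c\rangle+\sum((1+\Delta U)\log(1+\Delta U)-\Delta U)$ is bounded. It applies up to $\tau_j$, because $\psi(T)\in\cO$. So $d\Q_j=\exp(kM^P_{\tau_j})\,d\P$ is a probability measure.

Below, $C$ does not depend on $j$. Under $\Q_j$ and up to $\tau_j$, the compensator of $N$ is $e^{k\bar\psi^\top z}\xi(V,dz)dt$. The drift of $Z$, the predictable variations of its continuous part and of its small jumps, and the first moment of its large jumps all have densities at most $C(1+|V|)$. Put $Z^*_t=\sup_{s\le t}|Z_s|$ and $\phi_j(t)=\E^{\Q_j}|I_{t\wedge\tau_j}|\le j$. Doob's inequality gives $\E^{\Q_j}[Z^*_{t\wedge\tau_j}]\le C(1+\phi_j(t))$. By \eqref{eq:fub},
\[
|I_{t\wedge\tau_j}|\le C+\int_0^t|K(s)|\,Z^*_{(t-s)\wedge\tau_j}\,ds .
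\]
Hence $\phi_j\le C+C|K|*\phi_j$, and $\phi_j(T)\le C$ by Gronwall's lemma for convolutions. It follows that $\E[e^{kM^P_T}]\ge\Q_j(\tau_j=T)\ge1-C/j$. A positive local martingale starting at one with terminal mean one is a martingale.
\end{proof}

Call $\Phi:\cO\to\R^d$ \emph{cooperative} if it is locally Lipschitz, $\Phi(0)\ge0$, and $\Phi_i$ is nondecreasing in $x_j$ for all $j\ne i$.

\begin{Lemma}[Cooperative Volterra equations]\label{lem:volt}
Let $\Phi$ be cooperative.
\begin{enumerate}
\item[(a)] The equation $\psi=K*\Phi(\psi)$ has a unique maximal continuous solution $\psi:[0,T^*)\to\cO$, with $T^*>0$. It is nondecreasing. If $T^*<\infty$, then $\psi$ has no limit in $\cO$ at $T^*$.
\item[(b)] If $\widetilde\Phi\le\Phi$ is cooperative, its solution exists on $[0,T^*)$ and lies below $\psi$.
\item[(c)] If $x\in\cO$ and $\Phi(x)\le\Lambda x$, then $T^*=\infty$ and $\psi\le x$. Moreover $\psi$ increases to the least solution of $\Phi(x')=\Lambda x'$ in $\cO$.
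\end{enumerate}
\end{Lemma}

\begin{proof}
Uniqueness follows from Gronwall's lemma. Fix $x\in\cO$ and choose $C>0$ such that $\Phi^C=\Phi+C\,\mathrm{id}$ is nondecreasing on $[0,x]$. It is then nonnegative there. Let $r$ solve $r+CK*r=K$. The resolvent of a locally integrable completely monotone kernel is completely monotone \cite[Theorem 5.3.1]{GLS}, so $r\ge0$. Laplace transforms give $\int_0^\infty r=(C+\Lambda)^{-1}$. The equation is equivalent to $\psi=r*\Phi^C(\psi)$.

Start from $\psi^{(0)}=0$ and set $\psi^{(j+1)}=r*\Phi^C(\psi^{(j)}\wedge x)$. These iterates are continuous, nonnegative and nondecreasing in time. The truncated map is Lipschitz, so they converge locally uniformly to the unique solution $\psi^x$ of the truncated equation. It solves the original equation as long as $\psi^x\le x$.

Taking $x>0$ gives a nondecreasing local solution. If a nondecreasing solution on $[0,t)$ has a limit in $\cO$, then $\psi^x$ extends it beyond $t$ for any $x\in\cO$ strictly above that limit. This proves (a). For (b), fix $T<T^*$, take $x=\psi(T)$ and a constant $C$ that suits both maps, and compare the iterates by induction. For (c), all iterates are at most $(C+\Lambda)^{-1}\Phi^C(x)\le x$. The limit $x'$ of $\psi$ satisfies $x'=(C+\Lambda)^{-1}\Phi^C(x')$ by monotone convergence. It is the least solution because every solution can serve as $x$.
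\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap} and construction of the corrector}

We prove the proposition together with the next lemma. There $(1+\eta)S$ plays the role of a shadow price, and $P$ is the exposure measured at that price. Primes denote derivatives in $y$, and $q_m(p)=\lambda(m)^2-(p-m)^2$.

\begin{Lemma}[Corrector]\label{lem:corr}
There is a function $\eta:\I\times\R\to[-\eps,\eps]$ such that, with
\[
w(y;m)=\int_0^y\frac{\eta(z;m)}{1+\kappa z\,\eta(z;m)}\,dz,\qquad P(y;m)=\frac{y\,(1+\eta(y;m))}{1+\kappa y\,\eta(y;m)},
\]
the following statements hold.
\begin{enumerate}
\item[(a)] $\eta=\eps$ for $y<l(m)$ and $\eta=-\eps$ for $y>u(m)$. The function $\eta$ is continuous except at the points $(m,m)$ with $m$ singular, and $w$ and $P$ are continuous. The map $P(\cdot;m)$ is strictly increasing and sends $[l(m),u(m)]$ onto $[p_-,p_+]$.
\item[(b)] For regular $m$, the function $w(\cdot;m)$ is $C^2$, $P=y+a(y)w'$, and
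\begin{equation}\label{eq:ode}
a(y)P'=a(P)-q_m^+(P).
\end{equation}
\item[(c)] $w(\cdot;m)\ge w(\cdot;0)$. There is a continuous nondecreasing function $c$ with
\[
\sup_{y\in\I}|w(y;m')-w(y;m)|\le|c(m')-c(m)|,\qquad |c(m)|\le\frac{4\eps|m|}{1-\eps}.
\]
\end{enumerate}
\end{Lemma}

\noindent{\sc Step 1} (\emph{The gap}). Let $m$ be regular. The $\lambda>0$ for which $a(a-q)>0$ on $[m-\lambda,m+\lambda]$ form an interval $(0,\bar\lambda)$. Here $\bar\lambda$ is at most the distance from $m$ to the zeros of $a$, and so at most $|m|$. The integrand in \eqref{eq:gap} equals $\frac1{a-q}-\frac1a$, which increases with $q$. So the integral is continuous and strictly increasing on $(0,\bar\lambda)$, and it tends to $0$ at $0$.

For $\lambda=\bar\lambda$, the polynomial $a(a-q)$ vanishes at some $p_0\in[m-\bar\lambda,m+\bar\lambda]$. If $p_0$ is interior, then $q(p_0)>0$. If $p_0$ is an endpoint, then $a$ and $a-q$ both vanish there, while $q$ has a simple zero. In either case the integrand is not integrable near $p_0$. By monotone convergence the integral tends to infinity as $\lambda\uparrow\bar\lambda$.

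This proves existence, uniqueness and monotonicity in $\eps$. The integral is jointly continuous in $(m,\lambda)$, so $\lambda$ is continuous at regular points. It is continuous at singular points by the bound on $\bar\lambda$.

By the mean value theorem, the integral in \eqref{eq:gap} equals $\frac43\lambda^3/\beta^2$, where $\beta$ is the geometric mean of $|a(p)|$ and $|a(p)-q(p)|$ for some $p\in[p_-,p_+]$. For $m$ in a compact set, $\beta$ is bounded, so $\lambda=O(\eps^{1/3})$. Then $\beta=|a(m)|+O(\eps^{1/3})$, and \eqref{eq:gapasym} follows.

\medskip\noindent{\sc Step 2} (\emph{The corrector}). Let $m$ be regular. For $p\in[p_-,p_+]$ define $\eta$ and $1/y$ by
\[
\log(1+\eta)=\log(1+\eps)-\int_{p_-}^p\frac{q}{a(a-q)},\qquad \frac1y-\kappa=(1+\eta)\Big(\frac1p-\kappa\Big).
\]
By \eqref{eq:gap}, $\eta$ decreases strictly from $\eps$ to $-\eps$. Its derivative vanishes at both ends. Also
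\begin{equation}\label{eq:logy}
\frac{d}{dp}\log\Big|\frac1y-\kappa\Big|=-\frac{q}{a(a-q)}-\frac1a=-\frac1{a-q}.
\end{equation}
The numbers $1/y-\kappa$, $a(p)$ and $a(p)-q(p)$ have the same sign, so $1/y$ has a negative derivative. If $m>0$, then $1/y$ is at least its value at $p_+$, which is $\kappa\eps+(1-\eps)/p_+>\kappa\eps$. If $m<0$, then $1/y$ is at most its value at $p_-$, which is $-\kappa\eps+(1+\eps)/p_-<-\kappa\eps$. Thus $p\mapsto y$ is an increasing diffeomorphism from $[p_-,p_+]$ onto $[l(m),u(m)]\subset\I$.

Regard $\eta$ as a function of $y$, and extend it by $\eps$ to the left and by $-\eps$ to the right. It is $C^1$ on $\I$. On $[l(m),u(m)]$ we have $P=p$, and \eqref{eq:logy} reads $a(y)P'=a(P)-q_m(P)$. Differentiating the definition of $P$ gives, on all of $\I$,
\begin{equation}\label{eq:Pprime}
P'=\frac{1+\eta+a(y)\eta'}{(1+\kappa y\eta)^2},\qquad a(y)P'=a(P)+\frac{a(y)^2\eta'}{(1+\kappa y\eta)^2}.
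\end{equation}
Outside the band $\eta'=0$, so there $P'>0$, $q_m(P)<0$ and $a(y)P'=a(P)$. This proves (b).

For singular $m$ we have $l(m)=u(m)=m$, and we put $\eta(y;m)=\eps\sgn(m-y)$. The construction depends continuously on $(m,\lambda(m))$ at regular points, and the band shrinks to a point at singular ones. Where $a(y)=0$, we have $P=y$ for every value of $\eta$. This proves (a).

\medskip\noindent{\sc Step 3} (\emph{$\eta$ is nondecreasing in $m$}). For regular $m$ set $H(y;m)=q_m^-(P(y;m))$. It is nonincreasing for $y\le u(m)$ and nondecreasing for $y\ge l(m)$. By \eqref{eq:ode}, \eqref{eq:Pprime} and $q^-=q^+-q$,
\begin{equation}\label{eq:H}
H=P^2-2mP+2\cG(m)-\frac{a(y)^2\eta'}{(1+\kappa y\eta)^2}.
\end{equation}
Let $m<m'$ be regular and put $\chi=\eta(\cdot;m')-\eta(\cdot;m)$. Suppose that $\{\chi<0\}$ has a component $(y_1,y_2)$. On it $\eta(\cdot;m')<\eps$ and $\eta(\cdot;m)>-\eps$, so $[y_1,y_2]\subset[l(m'),u(m)]$. Hence $H(\cdot;m')-H(\cdot;m)$ is nondecreasing on $[y_1,y_2]$.

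At $y_1$ and at $y_2$ the two values of $\eta$ agree, and so do the two values of $P$. By \eqref{eq:H},
\[
H(y_j;m')-H(y_j;m)=2\cG(m')-2\cG(m)-2(m'-m)P(y_j)-\frac{a(y_j)^2\chi'(y_j)}{(1+\kappa y_j\eta(y_j))^2}.
\]
Now $P(y_1)<P(y_2)$ and $\chi'(y_1)\le0\le\chi'(y_2)$. So the right side is strictly larger at $y_1$ than at $y_2$, a contradiction.

Therefore $\eta$ is nondecreasing in $m$, and by continuity this extends to singular $m$. It follows that $l$ and $u$ are nondecreasing. Then so are $p_\pm=m\pm\lambda(m)$, which means that $\lambda$ is $1$-Lipschitz.

\medskip\noindent{\sc Step 4} (\emph{Proof of (c)}). The integrand $w'=\eta/(1+\kappa y\eta)$ increases with $\eta$. Since $\eta(y;0)=-\eps\sgn y$, we get $w(\cdot;m)\ge w(\cdot;0)$. Put
\[
c(m)=\int_\I\big(w'(y;m)-w'(y;0)\big)dy .
\]
This function is continuous. By Step 3 it is nondecreasing, and $\int_\I|w'(y;m')-w'(y;m)|\,dy=|c(m')-c(m)|$. This gives the first inequality in (c).

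For $m>0$ the integrand of $c$ vanishes outside $[0,u(m)]$. Hence, for $\kappa>0$,
\[
0\le c(m)\le\int_0^{u(m)}\frac{2\eps\,dy}{1-\kappa^2\eps^2y^2}=\frac1\kappa\log\Big(1+\frac{2\kappa\eps p_+}{1-\eps}\Big)\le\frac{2\eps p_+}{1-\eps}.
\]
For $\kappa=0$ the integral equals the last expression. For $m<0$ the same computation on $[l(m),0]$ gives $|c(m)|\le2\eps|p_-|/(1+\eps)$. Finally $|p_\pm|\le2|m|$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:ric}}

By Proposition~\ref{prop:gap}, $F$ is locally Lipschitz, $F(0)\ge0$, and $F$ is nonincreasing in each $\eps_j$. For $j\ne i$, Assumption~\ref{ass:model}(ii) gives
\[
\partial_jF_i(x)=D_{ji}+\int z_j\big(e^{kx^\top z}-1\big)\nu_i(dz)\ge0 .
\]
So $F$ is cooperative and Lemma~\ref{lem:volt} applies. This gives (ii) and all of (i) except global existence.

Let $k\le0$. Then $h_k\le0$ and $1+k\rho_i^2>0$. Maximizing the quadratic terms over $x_i$ gives
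\begin{equation}\label{eq:Fbound}
F_i(x)\le\tfrac12\mu_i(x)^2+\tfrac k2\sigma_i^2x_i^2+\gamma\zeta_i+(D^\top x)_i\le\frac{\theta_i^2}{2(1+k\rho_i^2)}+\gamma\zeta_i+(D^\top x)_i .
\end{equation}
By Gronwall's lemma $\psi$ is bounded on bounded intervals, so $T^*=\infty$. If $D^\top v<\Lambda v$, then \eqref{eq:Fbound} shows that large multiples of $v$ satisfy \eqref{eq:stab}. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

We use the martingale optimality principle with a remainder that is bounded path by path. Steps 1 and 2 are written for general data, since we need them again later.

\medskip\noindent{\sc Step 1} (\emph{It\^o's formula with a moving band}). Let $m_1,\dots,m_n$ be any continuous monotone functions on $[0,T]$, and let $\varphi$ be a strategy. In case (P) assume $\inf_{t\le T}L_t>0$ almost surely. Write $w_i,P_i,\eta_i,c_i$ for the functions of Lemma~\ref{lem:corr} with $\eps=\eps_i$. Set
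\[
\Psi_t=\iota(X_t)+\sum_{i\le n}w_i(y^i_t;m_i(t)),\qquad P^i_t=P_i(y^i_t;m_i(t)),\qquad q^i_t=\lambda_i(m_i(t))^2-(P^i_t-m_i(t))^2,
\]
and $P^i=0$ for $i>n$. Define the remainder $A$ by
\begin{equation}\label{eq:A}
\Psi_t=\iota(x_0)+\sum_{i\le n}\int_0^tP^i\,\frac{dS^i}{S^i}-\frac12\sum_{i\le n}\int_0^t\big(\kappa(P^i)^2+(q^i)^+\big)V^i\,ds+A_t .
\end{equation}
We claim that, with $\Omega_m=\sum_{i\le n}|c_i(m_i(T))-c_i(m_i(0))|$,
\begin{equation}\label{eq:Abound}
A_t\le\Omega_m\ \text{ for every such strategy},\qquad A_t\ge-\Omega_m\ \text{ for the band strategy}.
\end{equation}

First let $m$ be constant and regular. Regard $\Psi$ as a $C^2$ function of $X$ and of the amounts $z_i=\varphi^iS^i$. Since $\iota''=-\kappa(\iota')^2$, and since $n=1$ whenever $\kappa>0$,
\[
\partial_X\Psi=\frac{\iota'(X)}{1+\kappa y^1\eta_1}>0,\qquad \partial_{z_i}\Psi=\eta_i\,\partial_X\Psi .
\]
So trading changes $\Psi$ by
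\begin{equation}\label{eq:trade}
\partial_X\Psi\sum_{i\le n}S^i\big(\eta_i\,d\varphi^i-\eps_i|d\varphi^i|\big)\le0 .
\end{equation}
For a block trade we integrate \eqref{eq:trade} along the segment traded. The liquidation value is concave along this segment, so in case (P) it stays positive.

Price moves of stock $i$ act through the operator $\mathcal D_i=z_i(\partial_X+\partial_{z_i})$. We have $\mathcal D_iy^i=a(y^i)$ and $\mathcal D_i\Psi=P^i$. By \eqref{eq:ode}, the second-order term in It\^o's formula is
\[
\tfrac12(\mathcal D_i^2\Psi-\mathcal D_i\Psi)V^i=-\tfrac12\big(\kappa(P^i)^2+(q^i)^+\big)V^i .
\]
There are no cross terms. So $A$ consists of the trading terms \eqref{eq:trade} alone.

For general $m$, choose monotone step functions $m^{(j)}$ with regular values that converge uniformly to $m$. The corresponding remainder $A^{(j)}$ consists of trading terms and of the jumps of the $w_i$ at the switching times. By Lemma~\ref{lem:corr}(c) and monotonicity, the bounds on these jumps telescope to $\Omega_{m^{(j)}}$, which tends to $\Omega_m$. We also have $|P_i(y;\cdot)|\le2|y|/(1-\kappa\eps_i|y|)$. By Lemma~\ref{lem:corr}(a) and dominated convergence for stochastic integrals, all other terms in \eqref{eq:A} converge in probability. Hence $A_t\le\Omega_m$ almost surely for each $t$, and then for all $t$ by right-continuity.

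For the band strategy, the trading terms tend to zero by dominated convergence. Indeed, the times at which $m_i$ is singular form at most two closed intervals. On each of them the holding of stock $i$ or the cash holding is zero, so there is no trading in stock $i$ apart from the initial block trade. At all other trading times, $\eta_i(y^i_t;m^{(j)}_i(t))$ tends to $\eps_i$ for a purchase and to $-\eps_i$ for a sale. The same holds in the interior of the initial block trade. This proves \eqref{eq:Abound}.

Finally, $w_i(y;0)$ equals $-\eps_i|y|$ in case (E) and $\kappa^{-1}\log(1-\kappa\eps_i|y|)$ in case (P). Thus $\iota(L)=\iota(X)+\sum_iw_i(y^i;0)$, and Lemma~\ref{lem:corr}(c) gives
\begin{equation}\label{eq:liq}
\iota(L_t)\le\Psi_t\le\iota(L_t)+\sum_{i\le n}|c_i(m_i(t))| .
\end{equation}

\medskip\noindent{\sc Step 2} (\emph{The basic identity}). Let $f$ be continuous, and suppose that $\psi=K*f$ is nondecreasing and $\cO$-valued on $[0,T]$. Put
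\[
Y_0=\int_0^T\big(\bar f_s^\top g_0(s)+R_0(\bar\psi_s)\big)ds,\qquad
Y_t=Y_0-\int_0^t\big(\bar f_s^\top V_s+R_0(\bar\psi_s)\big)ds+\int_0^t\bar\psi_s^\top dZ_s .
\]
Then $Y_T=0$ by \eqref{eq:fub}. Add $Y$ to \eqref{eq:A}, and use $k-\kappa=-1$ and $mp-\frac12p^2=\cG(m)+\frac12q_m(p)$. This gives
\begin{equation}\label{eq:id}
\Psi_t+\gamma\zeta^\top I_t+Y_t=\iota(x_0)+Y_0+M^P_t+A_t+\sum_{i=1}^d\int_0^t\Delta^i_sV^i_s\,ds,
\end{equation}
where
\begin{equation}\label{eq:Delta}
\Delta^i=\mathbf 1_{\{i\le n\}}\Big(\cG_i(m_i)+\big(\mu_i(\bar\psi)-m_i\big)P^i-\tfrac12(q^i)^-\Big)+\gamma\zeta_i+R_i(\bar\psi)-\bar f^i .
\end{equation}

For the rest of this proof take $f=F(\psi)$ and $m_i=\mu_i(\bar\psi)$, as in the theorem. These $m_i$ are monotone by Proposition~\ref{prop:ric}. Then $\Delta^i=-\frac12(q^i)^-$ for $i\le n$, and $\Delta^i=0$ otherwise. Since $m_i(T)=\theta_i$, both $\Omega_m$ and $\sum_i|c_i(m_i(T))|$ are at most $\omega_T$.

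\medskip\noindent{\sc Step 3} (\emph{The lower bound}). For $\widehat\varphi$ we have $q^i\ge0$, so $\Delta=0$ and $P$ is uniformly bounded. By \eqref{eq:Abound}, \eqref{eq:liq} and \eqref{eq:id},
\[
\iota(L_T)+\gamma\zeta^\top I_T\ge\iota(x_0)+Y_0-2\omega_T+M^P_T .
\]
The left side equals $\iota(L_T+\zeta^\top I_T)$. Apply $\E_k$ and use Lemma~\ref{lem:mart}.

\medskip\noindent{\sc Step 4} (\emph{The upper bound}). Let $\varphi$ be admissible. In case (P), replace $x_0$ by $x_0+\delta$ with $\delta>0$, and keep $\varphi$. This increases $\cC_T(\varphi)$ and ensures $L\ge\delta$; we let $\delta\downarrow0$ at the end. By \eqref{eq:Abound}, \eqref{eq:liq} and \eqref{eq:id},
\begin{equation}\label{eq:up}
\iota(L_t)+\gamma\zeta^\top I_t+Y_t\le\iota(x_0)+Y_0+\omega_T+M^P_t,\qquad t\le T .
\end{equation}
It suffices to show that $\E_k[M^P_T]\le0$. For $k>0$ this holds because $e^{kM^P}$ is a supermartingale. In case (E) with bounded positions, it follows from Lemma~\ref{lem:mart}.

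In the remaining cases $k\le0$. We first show that $Y\ge0$. Let $M^0$ be the process $M^P$ for $P=0$. From the definitions and $Y_T=0$,
\[
Y_t+M^0_T-M^0_t=\sum_i\int_t^T\big(\cG_i(\mu_i(\bar\psi_s))+\gamma\zeta_i\big)V^i_s\,ds\ge0 .
\]
If $k<0$, this gives $e^{kY_t}e^{k(M^0_T-M^0_t)}\le1$. Taking conditional expectations and using Lemma~\ref{lem:mart} yields $e^{kY_t}\le1$. If $k=0$, we take conditional expectations directly. So $Y\ge0$ in both cases.

By \eqref{eq:up}, $M^P-\iota(L)$ is therefore bounded below by a constant. If $k=0$, then $M^P$ is a local martingale bounded below, and $\E[M^P_T]\le0$. If $k<0$, then $e^{kM^P}$ is dominated by a multiple of $e^{k\iota(L)}$. The latter process is of class (D) in case (E) and bounded in case (P). So $e^{kM^P}$ is a martingale and $\E_k[M^P_T]=0$. This proves \eqref{eq:main}.

\medskip\noindent{\sc Step 5} (\emph{Uniformity in the horizon}). Under \eqref{eq:stab} we have $0\le\psi\le\psi^*$, so $\omega_T$ is bounded. Now take the hypotheses of \eqref{eq:univ}. If $k=0$, then $m_i=\theta_i$. If $k<0$, put
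\[
x_i=\frac{\theta_i}{\sigma_i\sqrt{|k|}\,\big(1+\rho_i\sqrt{|k|}\big)}.
\]
Then $\mu_i(x)=\sqrt{|k|}\,\sigma_ix_i$, and \eqref{eq:Fbound} gives $F(x)\le0\le\Lambda x$. By Lemma~\ref{lem:volt}(c), $\psi\le x$. So $m_i(0)$ lies between $\theta_i$ and $\mu_i(x)$, and $0\le\mu_i(x)\le\theta_i/(1-|\rho_i|)$. This proves \eqref{eq:univ}. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:long}}

\noindent{\sc Step 1} (\emph{The rate}). For $g_0=v_0+K*b$, equation \eqref{eq:ric} gives
\begin{equation}\label{eq:Y0long}
Y_0=\int_0^T\Big(v_0^\top F(\psi(t))+b^\top\psi(t)+R_0(\psi(t))\Big)dt .
\end{equation}
The integrand tends to $\varrho$, and $\omega_T$ is bounded. This proves (i). If $k=0$, then $\varphi^*=\widehat\varphi$ for every horizon, and (ii) follows. From now on let $k<0$ and assume \eqref{eq:cond}.

\medskip\noindent{\sc Step 2} (\emph{An equation for the constant bands}). Let $p^i_\pm=m_i^*\pm\lambda_i(m^*_i)$. Put $\widetilde F_i=F_i$ for $i>n$, and for $i\le n$ put
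\[
\widetilde F_i(x)=\cG_i(m_i^*)+\min_{p^i_-\le p\le p^i_+}\big(\mu_i(x)-m^*_i\big)p+\gamma\zeta_i+R_i(x).
\]
Each $\widetilde F_i$ is concave because $k<0$, and $\widetilde F(\psi^*)=\Lambda\psi^*$. For $p=p^i_\pm$ we have $\cG_i(m^*_i)+(\theta_i-m^*_i)p=\theta_ip-p^2/2$. The interval $[p^i_-,p^i_+]$ contains $0$ only if $m^*_i=0$, so \eqref{eq:cond} places it inside $(0,2\theta_i)$. Hence $\widetilde F_i(0)>0$ for $i\le n$, and $\widetilde F$ is cooperative. By Lemma~\ref{lem:volt}, the solution of $\widetilde\psi=K*\widetilde F(\widetilde\psi)$ is global. It increases to some $\tilde x\le\psi^*$ with $\widetilde F(\tilde x)=\Lambda\tilde x$.

\medskip\noindent{\sc Step 3} (\emph{$\tilde x=\psi^*$}). For $i\le n$ we have $\tilde x_i>0$, since otherwise $0=\widetilde F_i(\tilde x)\ge\widetilde F_i(0)>0$. Put
\[
s=\min_{i\le n}\tilde x_i/\psi^*_i\in(0,1],\qquad x=\psi^*\wedge(\tilde x/s).
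\]
If $x_i=\psi_i^*$, then $F_i(x)\le F_i(\psi^*)=(\Lambda x)_i$. Otherwise $i>n$ and $x_i=\tilde x_i/s$. Concavity then gives $F_i(x)\le F_i(\tilde x/s)\le F_i(\tilde x)/s=(\Lambda x)_i$. By Lemma~\ref{lem:volt}(c), $\psi^*\le x$, that is, $s\psi^*\le\tilde x$.

Let $i\le n$ attain the minimum in the definition of $s$. By cooperativity and concavity,
\[
s(\Lambda\psi^*)_i=\widetilde F_i(\tilde x)\ge\widetilde F_i(s\psi^*)\ge s(\Lambda\psi^*)_i+(1-s)\widetilde F_i(0).
\]
This forces $s=1$, so $\tilde x=\psi^*$.

\medskip\noindent{\sc Step 4} (\emph{Conclusion}). Apply \eqref{eq:id} to $\varphi^*$, with $m=m^*$ and $f=\widetilde F(\widetilde\psi)$. Then $A=0$ by \eqref{eq:Abound}. Since $P^i\in[p^i_-,p^i_+]$, formula \eqref{eq:Delta} gives $\Delta\ge0$. By \eqref{eq:liq} and Lemma~\ref{lem:mart},
\[
\cC_T(\varphi^*)\ge\iota(x_0)+\widetilde Y_0-\sum_{i\le n}|c_i(m_i^*)|,
\]
where $\widetilde Y_0$ is \eqref{eq:Y0long} with $\widetilde F,\widetilde\psi$ in place of $F,\psi$. By Step 3, $\widetilde Y_0/T\to\varrho$. Together with (i), this proves (ii). \hfill$\Box$

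\subsection{Proof of Corollary~\ref{cor:small}}

The map $F^0$ is cooperative and $F\le F^0$. By Lemma~\ref{lem:volt}(b), $\psi$ exists on $[0,T]$ and takes values in $[0,\psi^0(T)]$. In particular $\omega_T=O(\eps)$. On this box $F^0$ and $R_0$ are $C^2$. By \eqref{eq:gapasym}, we have $F=F^0-\eps^{2/3}\beta+O(\eps)$ there, where
\[
\beta_i(x)=\mathbf 1_{\{i\le n\}}\,\tfrac12(3/2)^{2/3}\,|a(\mu_i(x))|^{4/3}
\]
is Lipschitz. Put $\chi=\psi-\psi^0$ and $f=F(\psi)-F^0(\psi^0)$, so that $\chi=K*f$. Gronwall's lemma gives $\chi=O(\eps^{2/3})$. Therefore
\[
f_i=\nabla F^0_i(\psi^0)^\top\chi-\eps^{2/3}\beta_i(\psi^0)+O(\eps),\qquad
Y_0-Y_0^0=\int_0^T\big(\bar f_t^\top g_0(t)+\nabla R_0(\bar\psi^0_t)^\top\bar\chi_t\big)dt+O(\eps).
\]
Substitute for $g_0$ from the equation for $v$, and exchange the order of integration. This yields
\[
Y_0-Y_0^0=\sum_i\int_0^T\big(\bar f^i_t-\nabla F^0_i(\bar\psi^0_t)^\top\bar\chi_t\big)v_i(t)\,dt+O(\eps)
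=-\eps^{2/3}\int_0^T\beta(\bar\psi^0_t)^\top v(t)\,dt+O(\eps).
\]
The claim follows from \eqref{eq:main}. \hfill$\Box$

\medskip\noindent{\bf Concluding remark.} Theorem~\ref{thm:main} is a two-sided estimate. It does not identify the exact finite-horizon boundaries, for which no closed form is known even with constant volatility. Our method does not cover power utility with several traded stocks, correlated Brownian drivers, or jumps in prices. Whether constant bands are optimal in the long run for $0<\gamma<1$, or when \eqref{eq:cond} fails, is not settled here.

\appendix
\section{Construction of the band strategies}\label{app:band}

We use the following case of the extended Skorokhod problem \cite{BKR}. Let $\underline\vartheta\le\overline\vartheta$ be continuous functions, and fix a starting point between them. There is a unique continuous $\vartheta$ between them that is nonincreasing on intervals where $\vartheta>\underline\vartheta$ and nondecreasing on intervals where $\vartheta<\overline\vartheta$. It depends on the barriers in a non-anticipative way. It has finite variation on compact intervals on which $\underline\vartheta<\overline\vartheta$.

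\begin{Lemma}
The strategy of Definition~\ref{def:band} exists and is admissible. In case (P) it satisfies $\inf_{t\le T}L_t>0$ almost surely.
\end{Lemma}

\begin{proof}
The stocks can be treated separately, so we drop the index $i$. The initial trade to an exposure $y$ leaves the wealth $x_0/(1+\kappa\eps|y|)>0$ in case (P).

\smallskip\noindent{\sc Step 1} (\emph{A coordinate that moves only through trades}). In case (E) take $\vartheta=\varphi=y/(\gamma S)$. In case (P) write the pair of cash and shares in polar coordinates:
\[
X\,(1-\kappa y,\ \kappa y/S)=r\,(\cos\vartheta,\ \sin\vartheta),\qquad \vartheta\in(-\pi/2,\pi).
\]
In both cases $\vartheta$ is a continuous function of $(y,S)$, strictly increasing in $y$. So the band becomes a pair of continuous adapted barriers for $\vartheta$. Solving the Skorokhod problem gives a continuous adapted $\vartheta$, and hence a continuous exposure $y$ that stays in the band.

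In case (P), on any compact interval where $\vartheta$ has finite variation, the self-financing condition is equivalent to
\[
d\log r=\frac{\sin\vartheta-(1\pm\eps)S\cos\vartheta}{\cos\vartheta+(1\pm\eps)S\sin\vartheta}\,d\vartheta,
\qquad\text{which gives}\qquad
d\varphi=\frac{r\,d\vartheta}{\cos\vartheta+(1\pm\eps)S\sin\vartheta}.
\]
Here $\pm$ is the sign of $d\vartheta$. The denominator equals $(1\pm\kappa\eps y)X/r$, which is a positive continuous function of $(y,S)$. So these equations define a strategy with $r>0$ that buys when $\vartheta$ rises and sells when it falls. In both cases $|d\vartheta|$ and $\iota'(X)S\,|d\varphi|$ are comparable, with pathwise constants that are uniform on $[0,T]$.

\smallskip\noindent{\sc Step 2} (\emph{Finite variation}). Since $m$ is monotone, the times at which it is singular form at most two closed intervals. On each of them $\vartheta$ is constant, equal to $0$ or $\pi/2$. Their complement has at most three components. Let $[s,t]$ be a compact subinterval of one component. On it the barriers are separated, so Step 1 gives a band strategy on $[s,t]$, started from any positive wealth.

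The argument for \eqref{eq:A} and \eqref{eq:Abound} applies to this strategy on $[s,t]$. Subtracting
\[
d\iota(X)=y\,\frac{dS}{S}-\frac\kappa2y^2V\,dt-\eps\,\iota'(X)S\,|d\varphi|
\]
from \eqref{eq:A}, we obtain
\[
\eps\int_s^t\iota'(X)S\,|d\varphi|\le\big[w(y;m)\big]_s^t-\int_s^t(P-y)\,\frac{dS}{S}+\frac12\int_s^t\big(\kappa P^2+q^+\big)V\,du+\Omega_m .
\]
The processes $y$, $P$, $q$ and $w(y;m)$ are defined and bounded on all of $[0,T]$. So the right side is bounded by a finite random variable that does not depend on $s$ and $t$. Letting $[s,t]$ exhaust each component shows that the continuous function $\vartheta$ has finite variation on $[0,T]$.

Step 1 now defines the strategy on all of $[0,T]$. In case (E) its positions are bounded. In case (P), $L=X(1-\kappa\eps|y|)$ is continuous and positive on $[0,T]$. So the strategy is admissible in both cases.
\end{proof}

\end{document}
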